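\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmax}{argmax}

\title{\bfseries\sffamily A Short Convergence Proof for Burer-Monteiro ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen and Goulart that their Burer-Monteiro ADMM for diagonally constrained SDPs converges, with finite length, to a first-order stationary point. Eliminating two of the three variables leaves a power method with momentum, whose descent property follows from expanding one quadratic form. Convergence in value is then elementary, and convergence of the iterates needs only the classical \L ojasiewicz inequality for the objective itself. The proof requires no nondegeneracy assumption, and it weakens the penalty condition from $\rho\ge\max\{10\|C\|_\infty,2\|C\|\}$ to $\rho>(2+\sqrt2)\|C\|$. It also applies to block-diagonal constraints. An example shows that the constant $2+\sqrt2$ cannot be lowered.
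\end{abstract}

\section{Introduction}

\subsection{Related Work}
Semidefinite programs (SDPs) with a unit diagonal include the max-cut relaxation \cite{GW95}. For large instances it is common to write the variable as a product of low-rank factors, following Burer and Monteiro \cite{BM03}. This gives a quadratic problem on a product of spheres, which can be treated by Riemannian methods \cite{BVB16} or by coordinate descent \cite{WCK17}.

Chen and Goulart \cite{CG22,CG23} introduced an alternating direction method of multipliers (ADMM) for this problem, based on a bilinear splitting. Their main result is global convergence to stationarity, first in value \cite[Theorem 1]{CG23} and then in iterates \cite[Theorem 2]{CG23}. We know of no other proof for this algorithm. As is usual for nonconvex ADMM \cite{LP15,HLR16}, they follow the augmented Lagrangian through each of the three updates. To offset the increase caused by the dual update, they bound from below the length of every row that is normalized, and this is where $\|C\|_\infty$ enters. They then introduce a nonsmooth twin problem in two matrix variables, estimate its subgradients, and apply the abstract Kurdyka-\L ojasiewicz theorem of \cite{ABS13}. A later bilinear ADMM for general SDPs \cite{HLL24} is also analyzed through its augmented Lagrangian.

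Our argument is closer to the analysis of the generalized power method \cite{JNRS10}, in which maximizing a linearization increases a shifted quadratic; see in particular \cite[Lemma 8]{Bou16}. Adding a quadratic term in the last step to control momentum is standard for heavy-ball methods \cite{ZK93,OCBP14}. The use of the \L ojasiewicz inequality for descent methods is also well established \cite{AMA05,SU15}, including for power-type methods \cite{LZ19}. Our final summation is a discrete form of a tail-integral argument used for parabolic equations \cite{FS00}. What is new here is the treatment of this ADMM as a power method, and the resulting proof and threshold.

\subsection{Our Contribution}
\begin{enumerate}
\item We prove Theorems 1 and 2 of \cite{CG23} under weaker hypotheses, in Sections~\ref{sec:value} and~\ref{sec:iterates}. The proof rests on one recursion, derived in Section~\ref{sec:alg}, and two estimates for it. It uses no descent property of the Lagrangian, no bound on row lengths, no twin problem and no nonsmooth analysis. The only result quoted is the \L ojasiewicz gradient inequality.
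\item Section~\ref{sec:stiefel} shows that the same proof covers products of Stiefel manifolds, with or without a proximal term.
\item Section~\ref{sec:example} shows that our constants are optimal. In particular, the hypothesis of the proximal result \cite[Theorem 4]{CG23} needs a factor of two.
\end{enumerate}
Sections~\ref{sec:stiefel} and~\ref{sec:example} are not needed for the main result. We do not discuss the separate negative-curvature algorithm of \cite{CG23}.

\subsection{Notation and Preliminaries}
We write $\ip{X}{Y}=\operatorname{Tr}(X^\top Y)$ and $\|X\|_F^2=\ip XX$. The spectral norm of $C$ is $\|C\|$, and its largest absolute row sum is $\|C\|_\infty$. For symmetric $C$ we have $\|C\|\le\|C\|_\infty$, since every induced norm bounds the spectral radius. If $\M$ is a submanifold of $\R^{n\times r}$, then $\Pi_x$ is the orthogonal projection onto its tangent space at $x$, and $\grad f(x)=\Pi_x\nabla f(x)$.

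\section{Bilinear ADMM \& Its Power-Method Form}\label{sec:alg}
Fix a symmetric $C\in\R^{n\times n}$ and any $r\ge1$. The factored SDP is
\begin{equation}\label{eq:problem}
\min_{x\in\M}\ f(x):=\ip{x}{Cx},\qquad
\M:=\{x\in\R^{n\times r}:\text{every row of $x$ has length }1\}.
\end{equation}
The set $\M$ is compact, and $\|x\|_F^2=n$ on it. For $\rho>0$, the augmented Lagrangian of \cite{CG23} is
\[
L_\rho(x,\sigma,y)=\ip{Cx}{\sigma}+\ip{y}{x-\sigma}+\frac\rho2\|x-\sigma\|_F^2,\qquad x\in\M,
\]
where our $x$ is their $\tilde\sigma$. Their Algorithm 1 (ADMM-BM) minimizes $L_\rho$ in $x$, then in $\sigma$, and then updates $y$. Starting from $\sigma^0=x^0\in\M$ and $y^0=Cx^0$, it reads
\begin{subequations}\label{eq:admm}
\begin{align}
x^{k+1}&\in\argmax_{x\in\M}\ \ip{\gamma^k}{x},\qquad \gamma^k:=\sigma^k-\tfrac1\rho(y^k+C\sigma^k),\label{eq:x}\\
\sigma^{k+1}&=x^{k+1}+\tfrac1\rho(y^k-Cx^{k+1}),\label{eq:s}\\
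y^{k+1}&=y^k+\rho(x^{k+1}-\sigma^{k+1}).\label{eq:y}
\end{align}
\end{subequations}
Step \eqref{eq:x} normalizes the rows of $\gamma^k$. Assumption 1 of \cite{CG23} excludes zero rows. We do not need it, since any maximizer may be chosen.

Put
\[
A:=C/\rho,\qquad P:=I-2A,\qquad B:=A-A^2,\qquad d^k:=x^k-x^{k-1},\qquad d^0:=0 .
\]
Substituting \eqref{eq:s} into \eqref{eq:y} gives $y^{k+1}=Cx^{k+1}$. Together with \eqref{eq:s} and the initialization, this shows that
\begin{equation}\label{eq:elim}
y^k=Cx^k,\qquad \sigma^k=x^k-Ad^k\qquad(k\ge0).
\end{equation}
Hence $\gamma^k=(I-A)\sigma^k-Ax^k=Px^k-Bd^k$, and the algorithm becomes
\begin{equation}\label{eq:power}
x^{k+1}\in\argmax_{x\in\M}\ \ip{Px^k-Bd^k}{x}.
\end{equation}
This is the power method for $P$ with a momentum term. The identities \eqref{eq:elim} and an expanded formula for $\gamma^k$ already occur in \cite{CG23}, where the latter serves to bound row lengths. We will work with \eqref{eq:power} directly.

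\section{Convergence of the Objective Value}\label{sec:value}
A point $x\in\M$ is first-order stationary, or critical, if each row of $Cx$ is a multiple of the corresponding row of $x$. This is the definition in \cite{CG23}, and it is equivalent to $\grad f(x)=0$. Let $\Omega$ be the set of such points.

\begin{theorem}\label{thm:value}
Let $\rho>(2+\sqrt2)\|C\|$. Then $f(x^k)$ and $L_\rho(x^k,\sigma^k,y^k)$ converge to a common limit $f_\infty$. The sequence $(x^k)$ has a cluster point, and all its cluster points lie in $\Omega$.
\end{theorem}

Every $\rho>0$ with $\rho\ge10\|C\|_\infty$ satisfies the hypothesis, so this contains \cite[Theorem 1]{CG23}. The proof has two parts. We show that an energy $E_k$ falls by a multiple of $e_k^2$ at each step, and that the gradient is bounded by a multiple of $e_k$, where
\[
E_k:=\frac2\rho f(x^k)+\frac12\ip{d^k}{Pd^k},\qquad
e_k:=\bigl(\|d^k\|_F^2+\|d^{k+1}\|_F^2\bigr)^{1/2}.
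\]
The hypothesis on $\rho$ says that $\|A\|<1-1/\sqrt2$, so the constant $c:=(1-\|A\|)^2-\frac12$ is positive.

\subsection{Part I: Decrease of $E_k$}
\begin{lemma}\label{lem:descent}
Under the hypothesis of Theorem~\ref{thm:value}, $E_k-E_{k+1}\ge c\,e_k^2$ for all $k\ge0$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $u=d^k$ and $v=d^{k+1}$. Comparing $x^{k+1}$ with $x^k$ in \eqref{eq:power} gives $\ip{Px^k}{v}\ge\ip{Bu}{v}$. Since $\frac2\rho f(x)=n-\ip{x}{Px}$ on $\M$,
\[
\tfrac2\rho\bigl(f(x^k)-f(x^{k+1})\bigr)=2\ip{Px^k}{v}+\ip{v}{Pv}\ \ge\ 2\ip{Bu}{v}+\ip{v}{Pv}.
\]
Therefore
\begin{align*}
E_k-E_{k+1}&\ge\tfrac12\ip{u}{Pu}+2\ip{Bu}{v}+\tfrac12\ip{v}{Pv}\\
&=\tfrac12\ip{u+v}{(\tfrac12P+B)(u+v)}+\tfrac12\ip{u-v}{(\tfrac12P-B)(u-v)}.
\end{align*}
The two matrices here satisfy
\begin{equation}\label{eq:matrices}
\tfrac12P+B=\tfrac12I-A^2\succeq cI,\qquad \tfrac12P-B=(I-A)^2-\tfrac12I\succeq cI,
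\end{equation}
where the first bound uses $\|A\|^2+(1-\|A\|)^2\le1$. The parallelogram law finishes the proof.
\end{proof}

\subsection{Part II: Bound on the gradient}
\begin{lemma}\label{lem:grad}
For all $k\ge0$ we have $\|\grad f(x^{k+1})\|_F\le\rho(\|P\|+\|B\|)\,e_k$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $\Pi=\Pi_{x^{k+1}}$. Since the norm is constant on $\M$, we have $\Pi x^{k+1}=0$. First-order optimality in \eqref{eq:power} gives $\Pi(Px^k-Bd^k)=0$. Hence
\[
\grad f(x^{k+1})=2\,\Pi(Cx^{k+1})=-\rho\,\Pi(Px^{k+1})=-\rho\,\Pi(Pd^{k+1}+Bd^k).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}
\begin{proof}
The sequence $E_k$ is bounded because $\M$ is compact. By Lemma~\ref{lem:descent} it decreases to a limit $E_\infty$, and
\begin{equation}\label{eq:tail}
T_k:=\sum_{j\ge k}e_j^2\ \le\ \frac{E_k-E_\infty}{c}.
\end{equation}
Thus $e_k\to0$ and $d^k\to0$, so $f(x^k)\to f_\infty:=\rho E_\infty/2$. By \eqref{eq:elim},
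\[
L_\rho(x^k,\sigma^k,y^k)=f(x^k)+\tfrac\rho2\|Ad^k\|_F^2\ \to\ f_\infty .
\]
Cluster points exist by compactness. They lie in $\Omega$ because $\grad f$ is continuous and $\grad f(x^k)\to0$ by Lemma~\ref{lem:grad}.
\end{proof}

\section{Convergence of the Sequence $x^k$}\label{sec:iterates}
We now turn to the whole sequence. The next theorem contains \cite[Theorem 2]{CG23}.

\begin{theorem}\label{thm:iterates}
Let $\rho>(2+\sqrt2)\|C\|$. Then $\sum_{k\ge0}\|x^{k+1}-x^k\|_F<\infty$, and $(x^k,\sigma^k,y^k)$ converges to $(\bar x,\bar x,C\bar x)$ for some $\bar x\in\Omega$.
\end{theorem}

We use the following classical fact about analytic functions.

\begin{lemma}[\L ojasiewicz gradient inequality \cite{Loj63}]\label{lem:loj}
Let $h$ be a real analytic function on a real analytic submanifold of a Euclidean space, and let $z$ be a point of the submanifold. There are $K>0$ and $p\in(1,2]$ such that
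\[
|h(x)-h(z)|\le K\|\grad h(x)\|^p
\]
for all points $x$ of the submanifold near $z$.
\end{lemma}
This is the usual inequality on an open subset of $\R^m$, with exponent $1/p$, read in an analytic chart; see \cite[Proposition 2.2]{SU15}. It applies to the polynomial $f$ on the product of spheres $\M$.

\begin{proof}[Proof of Theorem~\ref{thm:iterates}]
The cluster points of $(x^k)$ form a compact set on which $f=f_\infty$. Cover it by finitely many open neighborhoods from Lemma~\ref{lem:loj}, and let $p\in(1,2]$ be the smallest of their exponents. For large $k$, the point $x^{k+1}$ lies in one of these neighborhoods and $e_k\le1$. Lemma~\ref{lem:grad} then gives $|f(x^{k+1})-f_\infty|=O(e_k^p)$. Inserting this into \eqref{eq:tail}, we find $K$ and $k_0$ such that, for $k\ge k_0$,
\[
T_k=e_k^2+T_{k+1}\le e_k^2+\frac1c\Bigl(\frac2\rho|f(x^{k+1})-f_\infty|+\frac{\|P\|}2e_k^2\Bigr)\le(Ke_k)^p .
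\]
If $e_k>0$, it follows that
\[
e_k=\frac{T_k-T_{k+1}}{e_k}\le K\,\frac{T_k-T_{k+1}}{T_k^{1/p}}\le K\int_{T_{k+1}}^{T_k}t^{-1/p}\,dt .
\]
The resulting bound also holds if $e_k=0$. Since $p>1$, summing gives
\[
\sum_{k\ge k_0}\|x^{k+1}-x^k\|_F\le\sum_{k\ge k_0}e_k\le K\int_0^{T_{k_0}}t^{-1/p}\,dt<\infty .
\]
So $x^k$ converges, and its limit lies in $\Omega$ by Theorem~\ref{thm:value}. The limits of $\sigma^k$ and $y^k$ follow from \eqref{eq:elim}.
\end{proof}

\section{Extension to the Product of Stiefel Manifolds}\label{sec:stiefel}
For block-diagonal constraints, split $x\in\R^{n\times r}$ into blocks $x_1,\dots,x_q\in\R^{\ell\times r}$, with $n=q\ell$ and $r\ge\ell$. Replace $\M$ by
\[
\M=\{x: x_ix_i^\top=I_\ell\text{ for }i=1,\dots,q\},
\]
and let $\Omega$ be the zero set of $\grad f$ on it. Algorithm 3 of \cite{CG23} adds $\frac\mu2\|x-x^k\|_F^2$ to the $x$-subproblem. In other words, it replaces \eqref{eq:x} by
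\begin{equation}\label{eq:prox}
x^{k+1}\in\argmax_{x\in\M}\ \ip{\gamma^k+\tfrac\mu\rho x^k}{x}.
\end{equation}

\begin{theorem}\label{thm:prox}
Let $\rho>0$ and $\mu\ge0$. Suppose that $\rho>(2+\sqrt2)\|C\|$ or that $\mu>2\|C\|^2/\rho$. Then the conclusions of Theorems~\ref{thm:value} and~\ref{thm:iterates} hold for the iteration \eqref{eq:prox}, \eqref{eq:s}, \eqref{eq:y}.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:prox}]
The proofs above use only that $\M$ is a compact analytic submanifold on which $\|x\|_F^2=n$, and this is still true. The identities \eqref{eq:elim} are unchanged, so \eqref{eq:power} holds with $P:=(1+\mu/\rho)I-2A$. With this $P$, the sum $\frac2\rho f(x)+\ip{x}{Px}$ is still constant on $\M$, and Lemma~\ref{lem:grad} holds as before. It remains to check that $\frac12P\pm B$ are positive definite, since $c$ can then be taken to be the smallest of their eigenvalues.

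Each matrix in \eqref{eq:matrices} has increased by $\frac{\mu}{2\rho}I$, which settles the first case. In the second case $\frac\mu{2\rho}I\succ A^2$, so
\[
\tfrac12P+B\succ\tfrac12I,\qquad
\tfrac12P-B\succ A^2+(I-A)^2-\tfrac12I=\tfrac12(I-2A)^2\succeq0.\qedhere
\]
\end{proof}

In particular, the proximal term can be omitted when $\rho>(2+\sqrt2)\|C\|$.

\section{Sharpness of the Constants}\label{sec:example}
The following example has $\ell=1$ and works for every rank $r$.

\begin{proposition}\label{prop:sharp}
Let $\rho=1$, $0<a<1$ and $0\le\mu<1$, and suppose that $w:=1+\mu-4a+2a^2<0$. There are symmetric matrices $C$ with $\|C\|$ arbitrarily close to $a$, and starting points, for which the iteration \eqref{eq:prox}, \eqref{eq:s}, \eqref{eq:y} never normalizes a zero row and does not converge.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Divide the indices into sets $S_1=\{1\}$, $S_2$, $S_3$ of sizes $1$, $N$, $N^2$. Put $C_{11}=a$, and put $C_{ij}=C_{ji}=1/|S_\beta|$ for $i\in S_\alpha$, $j\in S_\beta$ and $\alpha<\beta$. All other entries are zero. Each off-diagonal block has norm at most $N^{-1/2}$, so $\|C\|\to a$ as $N\to\infty$.

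Fix a unit vector $z\in\R^r$, and identify $\xi\in\R^3$ with the matrix whose rows in $S_\alpha$ equal $\xi_\alpha z^\top$. On such matrices, $C$ acts as
\[
Q_N=\begin{pmatrix}a&1&1\\ N^{-1}&0&1\\ N^{-2}&N^{-1}&0\end{pmatrix}.
\]
Start from $\xi^{-1}=\xi^0=(1,1,1)$. By \eqref{eq:power}, as long as no entry of $g^k$ vanishes,
\[
\xi^{k+1}=\operatorname{sign}g^k,\qquad
g^k:=\bigl((1+\mu)I-2Q_N\bigr)\xi^k-(Q_N-Q_N^2)(\xi^k-\xi^{k-1}).
\]
With $Q_N$ replaced by its limit as $N\to\infty$, the first four steps are as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
$k$&$\xi^k$&$g^k$\\
\midrule
0&$(1,1,1)$&$(\mu-3-2a,\ \mu-1,\ 1+\mu)$\\
1&$(-1,-1,1)$&$(1-\mu+2a(1-a),\ -3-\mu,\ 1+\mu)$\\
2&$(1,-1,1)$&$(w,\ -3-\mu,\ 1+\mu)$\\
3&$(-1,-1,1)$&$(-w,\ -3-\mu,\ 1+\mu)$\\
\bottomrule
\end{tabular}
\end{center}
All twelve entries of $g^0,\dots,g^3$ are nonzero, so their signs are the same for all large finite $N$. Then $(\xi^3,\xi^4)=(\xi^1,\xi^2)$, and the sequence alternates between two distinct points forever.
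\end{proof}

Taking $\mu=0$ and $a$ slightly above $1-1/\sqrt2$ shows that $2+\sqrt2$ cannot be replaced by a smaller constant in Theorem~\ref{thm:iterates}. Taking $a=\frac12$ and $\mu$ slightly below $\frac12$ shows the same for the constant $2$ in the condition $\mu>2\|C\|^2/\rho$. In particular, the condition $\mu>\|C\|^2/\rho$ stated in \cite[Theorem 4]{CG23} is not sufficient. The proof there obtains a decrease with coefficient $\mu/2$ and continues with $\mu$. Theorem~\ref{thm:prox} gives the corrected statement.

\section{Contribution \& Future Work}
We have shown that ADMM-BM is a power method with momentum, and that its convergence follows from the two estimates in Lemmas~\ref{lem:descent} and~\ref{lem:grad}. This gives the main result of \cite{CG23} with the best possible constant in terms of $\|C\|$. The max-cut experiments in \cite{CG23} use $\rho=\|C\|$, which is below our threshold. Since the cycle in Proposition~\ref{prop:sharp} starts from a rank-one point, it would be of interest to know when a random start permits such a smaller penalty.

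\end{document}
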